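# The exact almost sure rate of kernel regression for functional stationary ergodic data: A two-term law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case almost sure size of the pointwise stochastic error of the Nadaraya–Watson estimator in the ergodic framework of Laib and Louani. The errors are martingale differences with a moment of order $2+\delta$. The bandwidth decreases regularly, and $n\phi(h_n)$ exceeds a suitable power of $\log n$. If $\varepsilon_n$ is a slowly varying bound on the relative remainder of the conditional small ball probabilities, the normalized error is asymptotically at most
$$\sqrt{2M_2\log\log n}+K(1)\sqrt{\varepsilon_n\log n}.$$
We construct stationary ergodic processes that attain this bound, constants included. Consequently, the known rate $O(\sqrt{\log n/(n\phi(h_n))})$ can be improved to a little $o$. When $K(1)>0$, as that framework requires, it can be improved no further, and the law of the iterated logarithm can fail. On the real line, with power bandwidths, one process can produce this failure at almost every point.

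*AMS subject classifications:* 62G08, 60F15, 60G10.

*Keywords:* Ergodic processes; Functional dependent data; Law of the iterated logarithm; Martingale difference; Probabilistic bisection; Regression estimation.

## 1. Introduction

For independent finite dimensional data, the pointwise almost sure behavior of kernel regression estimators is described by a law of the iterated logarithm (LIL); see Härdle [11] and Hall [9]. For dependent functional data, the usual results are upper bounds in which $\log n$ takes the place of $\log\log n$.

Let $(X_i,Y_i)_{i\ge1}$ be stationary and ergodic, with $Y_i$ real and $X_i$ in a semi-metric space $(\mathcal E,d)$. The regression function $r(x)=\mathbb E(Y_1\mid X_1=x)$ is estimated by
$$\hat r_n(x)=\frac{\sum_{i=1}^nY_iK(d(x,X_i)/h_n)}{\sum_{i=1}^nK(d(x,X_i)/h_n)}.\tag{1.1}$$
Laib and Louani [14] studied (1.1) without mixing conditions. They assumed martingale difference errors, a kernel with $K(1)>0$, and an expansion
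$$\mathbb P(d(x,X_i)\le u\mid\text{past})=\phi(u)f_i+g_i(u)\tag{1.2}$$
with a remainder $g_i(u)$ negligible relative to $\phi(u)$. They proved the same central limit theorem as for independent data, and consistency in probability at the rate $(\log\log n/(n\phi(h_n)))^{1/2}$.

Almost surely, the best bound we know for the stochastic error in this framework is
$$O\Big(\sqrt{\log n/(n\phi(h_n))}\Big),\tag{1.3}$$
proved in [15] under exponential-type moment conditions. Logarithmic factors also appear in the extensions to the conditional mode [5] and to functional responses [13]. The independent case suggests that $\log n$ comes only from a union bound and could be replaced by $\log\log n$.

We show that it cannot, and we identify the exact worst-case rate under the bandwidth conditions (H4) below. This rate is the sum of the classical LIL term and a second term. The second term is governed by the jump $K(1)$ and by the remainder in (1.2), which plays no part in the limit distribution. Theorem 1 gives the upper bound and Theorem 2 shows that it is attained. Theorem 3 shows, on the real line, that the phenomenon is not confined to exceptional points.

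The mechanism is as follows. While $n$ runs from $N$ to $2N$, the sphere of radius $h_n$ takes about $N$ positions. The remainder in (1.2) lets the process move the observations within a thin shell according to past errors. The process can use this freedom to arrange that, for one of these positions, the errors just inside the sphere are unusually positive.

The rearrangement uses the probabilistic bisection of Horstein [12] and Burnashev and Zigangirov [3]; see also [18]. Lemma 3 adapts the standard likelihood analysis of that scheme, and its constant is the one familiar from prediction with expert advice [4]. It is known that binary search defeats uniform martingale laws for threshold functions [16,17], and that adaptive sampling can harm nearest neighbor rules [2,6]. Our contribution is the exact law for a single stationary process that satisfies (1.2) and is smoothed with deterministic bandwidths.

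## 2. Main results

### 2.1. Notations and hypotheses

Fix $x\in\mathcal E$ and put $D_i=d(x,X_i)$ and $e_i=Y_i-r(X_i)$. Let $\mathcal F_i=\sigma((X_t,Y_t):1\le t\le i)$ and $\mathcal G_i=\mathcal F_i\vee\sigma(X_{i+1})$. We use regular conditional distributions throughout.

**(H1)** The kernel $K$ is nonnegative and vanishes outside $[0,1]$. On $[0,1]$ it is nonincreasing and of class $C^1$.

**(H2)** We have $\mathbb P(D_i\le u\mid\mathcal F_{i-1})=\phi(u)f_i+g_i(u)$, where the $f_i$ are nonnegative random variables, and $\phi$ is continuous and strictly increasing near $0$ with $\phi(0)=0$. For a constant $f>0$:

(i) $\mathbb P(D_1\le u)\sim f\phi(u)$ as $u\to0$.

(ii) Almost surely,
$$\rho_n:=\sup_{0<u\le h_{\lceil n/2\rceil}}\frac{|\sum_{i=1}^ng_i(u)|}{nf\phi(u)}\longrightarrow0.$$

(iii) Almost surely, $n^{-1}\sum_{i=1}^nf_i\to f$.

(iv) For each $u\in[0,1]$, $\phi(hu)/\phi(h)\to\tau_0(u)$ as $h\to0$, and
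$$M_q:=K^q(1)-\int_0^1(K^q)'(u)\tau_0(u)\,du>0,\qquad q=1,2.$$

**(H3)** We have $\mathbb E(e_i\mid\mathcal G_{i-1})=0$ and $\mathbb E(e_i^2\mid\mathcal G_{i-1})=W_2(X_i)$, where $W_2$ is continuous at $x$ and $\sigma^2:=W_2(x)>0$. For some $\delta,\beta>0$ and all $z$ near $x$,
$$\mathbb E(|e_1|^{2+\delta}\mid X_1=z)\le C,\qquad |r(z)-r(x)|\le Cd(z,x)^\beta.$$

**(H4)** The bandwidth $h_n$ decreases to $0$. With $p_n=f\phi(h_n)$ and $k_n=np_n$,
$$n\Big(1-\frac{h_{n+1}}{h_n}\Big)=O(1),\qquad n\Big(1-\frac{p_{n+1}}{p_n}\Big)\to a\in(0,1],$$
and $k_n\ge(\log n)^A$ for large $n$, where $A>2+4/\delta$.

The lower bounds also need a measure with the prescribed small ball function.

**(H5)** The space $\mathcal E$ is standard Borel and $d(x,\cdot)$ is measurable. There is a probability measure $\mu$ such that $F(u)=\mu\{z:d(x,z)\le u\}$ is continuous and equals $f\phi(u)$ near $0$.

A *gauge* is a nonincreasing sequence $\varepsilon_n\to0$ with $\varepsilon_{2n}\sim\varepsilon_n$ and $\varepsilon_n\log n\ge1$ for large $n$. Let $\mathcal P(\varepsilon)$ be the class of stationary ergodic processes that satisfy (H2) and (H3) and for which, almost surely, $\rho_n\le\varepsilon_n$ for all large $n$.

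Let $\tilde r_n(x)$ be (1.1) with $Y_i$ replaced by $r(X_i)$. It differs from $r(x)$ by at most $Ch_n^\beta$. Set
$$Z_n=\frac{M_1\sqrt{k_n}}{\sigma}\big(\hat r_n(x)-\tilde r_n(x)\big),\qquad b_n=\sqrt{2M_2\log\log n}+K(1)\sqrt{\varepsilon_n\log n}.$$

*Discussion of hypotheses.* Conditions (H1)–(H3) are the parts of (A1)–(A4) of [14] that we need, with continuity and strict monotonicity of $\phi$ added. We allow $K(1)=0$. Condition (H2)(ii) follows from the joint limit in $n$ and $u$ stated in [5, A1(ii)]. The constants $M_q$ come from [7]. Condition (H4) is stronger than the usual requirement $k_n/\log n\to\infty$. It holds for $h_n=n^{-a/\nu}$, $0<a<1$, when $\phi(u)=u^\nu$.

Every stationary ergodic process satisfying (H2) and (H3) belongs to some $\mathcal P(\varepsilon)$. Indeed, choose integers $n_l$ such that
$$n_{l+1}\ge2n_l,\qquad\log n_l\ge l,\qquad\mathbb P\Big(\sup_{n\ge n_l}\rho_n>1/l\Big)\le2^{-l},$$
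and put $\varepsilon_n=1/l$ for $n_l\le n<n_{l+1}$. The same construction shows that every null sequence is eventually dominated by a gauge.

### 2.2. The two-term law

**Theorem 1.** *Assume (H1)–(H4), and let $\varepsilon$ be a gauge. For every process in $\mathcal P(\varepsilon)$, almost surely,*
$$\text{(a)}\quad\limsup_{n\to\infty}\frac{|Z_n|}{b_n}\le1,\qquad\qquad\text{(b)}\quad\limsup_{n\to\infty}\frac{\pm Z_n}{\sqrt{2M_2\log\log n}}\ge1.$$

**Theorem 2.** *Let $K$, $\phi$, $f$, $(h_n)$ and a measurable $r$ satisfy the conditions placed on them in (H1)–(H4), and assume (H5). Fix a gauge $\varepsilon$ and a symmetric law with variance $\sigma^2>0$ and finite moment of order $2+\delta$. There is a process in $\mathcal P(\varepsilon)$ such that*
$$\limsup_{n\to\infty}\frac{Z_n}{b_n}=1\quad\text{almost surely}.$$
*For this process, $e_i$ has the prescribed law and is independent of $\mathcal G_{i-1}$. The conditional law of $X_i$ given $\mathcal F_{i-1}$ is absolutely continuous with respect to $\mu$. Moreover $f_i=f$, and for all $i$ and all large $n$,*
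$$|g_i(u)|\le\varepsilon_nf\phi(u),\qquad u\le h_{\lceil n/2\rceil}.\tag{2.1}$$

**Corollary 1.** *Assume (H1)–(H4).*

(a) *Almost surely, $\hat r_n(x)-r(x)=O(h_n^\beta)+o\big(\sqrt{\log n/(n\phi(h_n))}\big)$.*

*Assume in addition (H5) and $K(1)>0$.*

(b) *For every positive sequence $\eta_n\to0$, there is a stationary ergodic process satisfying (H2) and (H3), with $r=0$ and i.i.d. standard normal errors, for which*
$$\limsup_{n\to\infty}\frac1{\eta_n}\sqrt{\frac{n\phi(h_n)}{\log n}}\;\hat r_n(x)=\infty\quad\text{almost surely}.\tag{2.2}$$

(c) *If $\varepsilon_n\log n/\log\log n\to\lambda\in[0,\infty]$, the largest almost sure value over $\mathcal P(\varepsilon)$ of $\limsup|Z_n|/\sqrt{2M_2\log\log n}$ is*
$$1+K(1)\sqrt{\lambda/(2M_2)}.$$
*For such gauges, the classical LIL therefore holds throughout $\mathcal P(\varepsilon)$ if and only if $\lambda=0$.*

**Example 1.** Let $\phi(u)=\exp(-u^{-\nu})$, a typical infinite dimensional decay, and let $h_n=(a\log n)^{-1/\nu}$ with $0<a<1$. Here $M_q=K^q(1)$, so (H2)(iv) forces $K(1)>0$. Assume (H5), and consider the processes satisfying (H2) and (H3) for which $|g_i(u)|\le u^sf\phi(u)$ for all $i$ and all $u$ in a fixed neighborhood of $0$.

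If $s\ge\nu$, they all obey the classical LIL. If $0<s<\nu$, apply Theorem 1 with $\varepsilon_n=h_{\lceil n/2\rceil}^s$ and Theorem 2 with $\varepsilon_n=h_n^s$. The worst case is then exactly
$$\limsup_{n\to\infty}\frac{|Z_n|}{(\log n)^{(1-s/\nu)/2}}=K(1)\,a^{-s/(2\nu)}.$$
Thus even a polynomially small relative remainder can destroy the LIL.

**Remark 1.** Take $r=0$ and Gaussian errors in Theorem 2, with $K$ and $\phi$ as in [14]. The process then satisfies all of (A1)–(A5) of that paper, so $Z_n$ converges in distribution to $\mathcal N(0,M_2)$. Yet, when $\lambda=\infty$, the quantity that tends to zero in probability in [14, Proposition 2] is almost surely unbounded.

**Remark 2.** Under condition (2.8) of [14], $\tilde r_n(x)$ may be replaced by $r(x)$ in $Z_n$. If $K(1)=0$, Theorem 1 gives the classical LIL under (H1)–(H4), with no rate imposed on the remainder. Our lower bounds concern the estimator (1.1). They are not minimax bounds over all estimators.

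### 2.3. Failure at almost every point

**Theorem 3.** *Let $\mathcal E=\mathbb R$ and $h_n=n^{-a}$ with $0<a<1$. Let $K$ satisfy (H1) with $K(1)>0$, and let $\eta_n\to0$ be positive. There is a stationary ergodic process with $r=0$ and i.i.d. standard normal errors, in which $X_1$ has a density supported on $[0,1]$ and at least $1/2$ there, with the following property. For almost every $x\in(0,1)$, conditions (H2)–(H4) hold with $\phi(u)=2u$, and (2.2) holds.*

## 3. Proofs

Positive constants $c,C$ may change from line to line. Put $\delta'=\min(\delta,1)$ and
$$w_n(u)=K(u/h_n),\qquad S_n=\sum_{i=1}^ne_iw_n(D_i),\qquad\Lambda_n(w)=\sum_{i=1}^n\mathbb E(w(D_i)\mid\mathcal F_{i-1}).$$
The function $K_0=K-K(1)\mathbf 1_{[0,1]}$ is Lipschitz on $[0,\infty)$. Hence (H4) gives, for large $m$ and $m\le n\le2m$,
$$\frac{p_m}{p_n}-1\le C\frac{n-m}{n},\qquad|K_0(u/h_m)-K_0(u/h_n)|\le C\frac{n-m}{n}\mathbf 1_{\{u\le h_m\}}.\tag{3.1}$$
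It also gives $\log(p_m/p_n)=(a+o(1))\log(n/m)$, uniformly in $n>m$ as $m\to\infty$.

We use Freedman's inequality [8] in the following form. If $(H_t)$ is a martingale with $H_0=0$ and increments bounded in absolute value by $B$, then, for $V,y>0$,
$$\mathbb P\Big(\max_{t\le N}|H_t|\ge\sqrt{2Vy}+By,\ \langle H\rangle_N\le V\Big)\le2e^{-y}.\tag{3.2}$$

Lemmas 1 and 2 are stated under the hypotheses of Theorem 1.

**Lemma 1.** *Almost surely:*

(i) $\Lambda_n(w_n^q)\sim M_qk_n$ *for $q=1,2$.*

(ii) *For large $n$ and all $0\le u\le v\le h_{\lceil n/2\rceil}$,*
$$\Lambda_n(\mathbf 1_{(u,v]})\le2nf\,(\phi(v)-\phi(u))+2\varepsilon_nnf\phi(v).$$

(iii) $\sum_{i\le n}w_n(D_i)\sim M_1k_n$. *Consequently $Z_n=(1+o(1))S_n/(\sigma\sqrt{k_n})$.*

**Proof of Lemma 1.** By (H2)(i), $D_i>0$ almost surely. For $u\le h_{\lceil n/2\rceil}$,
$$\Big|\Lambda_n(\mathbf 1_{[0,u]})-\phi(u)\sum_{i\le n}f_i\Big|\le\rho_nnf\phi(u).$$
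Together with (H2)(iii), this gives (ii). It gives (i) by dominated convergence, because
$$w_n^q=K^q(1)\mathbf 1_{[0,h_n]}-\int_0^1(K^q)'(s)\mathbf 1_{[0,sh_n]}\,ds.$$
Finally, apply (3.2) with $V=2M_2k_n$, $B=K(0)$ and $y=2\log n$. The Borel–Cantelli lemma yields
$$\sum_{i\le n}w_n(D_i)-\Lambda_n(w_n)=O(\sqrt{k_n\log n})=o(k_n).\qquad\square$$

**Lemma 2.** *Fix $\theta\in(1,2)$, and write $N=N_l=\lceil\theta^l\rceil$ and $k=k_N$. Let $\mathcal W_l$ be a deterministic family of at most $N$ Borel functions, bounded by a common constant and vanishing outside $[0,h_{N_{l-1}}]$. Suppose that, for some deterministic $v_l>0$, almost surely $\max_{w\in\mathcal W_l}\Lambda_N(w^2)\le v_lk$ for large $l$. Then, almost surely,*
$$\max_{w\in\mathcal W_l}\max_{t\le N}\Big|\sum_{i\le t}e_iw(D_i)\Big|\le\theta\sigma\sqrt{2v_lk(\log|\mathcal W_l|+\log\log N)}+O(\sqrt k).$$

**Proof of Lemma 2.** Put $T=\sqrt k/\log N$ and
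$$e_i''=e_i\mathbf 1_{\{|e_i|>T\}}-\mathbb E(e_i\mathbf 1_{\{|e_i|>T\}}\mid\mathcal G_{i-1}),\qquad e_i'=e_i-e_i''.$$
By stationarity, (H2)(i) and (H3),
$$k^{-1/2}\,\mathbb E\sum_{i\le N}|e_i''|\mathbf 1_{\{D_i\le h_{N_{l-1}}\}}\le C\sqrt k\,T^{-1-\delta}=O(l^{1+\delta-A\delta/2}).$$
This is summable in $l$ because $A>2+4/\delta$. Thus the $e_i''$ contribute $o(\sqrt k)$ almost surely, uniformly in $w$ and $t$.

The martingale $\sum_{i\le t}e_i'w(D_i)$ has increments bounded by $CT$. For large $l$, its predictable variation at time $N$ is at most $\theta\sigma^2\Lambda_N(w^2)$. Apply (3.2) with
$$V=\theta\sigma^2v_lk,\qquad y=\log|\mathcal W_l|+\theta\log\log N.$$
Summing over $w$ gives the probability bound $2(\log N)^{-\theta}$, which is summable in $l$. Since $Ty=O(\sqrt k)$, the lemma follows. $\square$

**Proof of Theorem 1(a).** Keep the notation of Lemma 2. Split the integers in $(N_{l-1},N]$ into at most $\lceil\log^2N\rceil$ intervals $[n',n'']$ with $n''-n'\le N/\log^2N$. For $n$ in such an interval, put $\bar w=(w_{n'}+w_{n''})/2$ and write
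$$w_n=w_N+(\bar w-w_N)+(w_n-\bar w).$$
We apply Lemma 2 to each term. The constants $C$ below do not depend on $\theta$.

For the first term, Lemma 1(i) allows $v_l=\theta M_2$. Its contribution to $|S_n|$ is at most
$$\theta^{3/2}\sigma\sqrt{2M_2k\log\log N}+O(\sqrt k).$$

For the second term, (3.1) gives
$$|\bar w-w_N|\le K(1)\mathbf 1_{(h_N,h_{N_{l-1}}]}+C(\theta-1)\mathbf 1_{[0,h_{N_{l-1}}]}.$$
Lemma 1(ii) allows $v_l=C(\theta-1)$. There are at most $\lceil\log^2N\rceil$ such functions, so the contribution is at most $C\sqrt{(\theta-1)k\log\log N}+O(\sqrt k)$.

For the third term, note that $\mathbf 1_{[0,h_n]}-\frac12(\mathbf 1_{[0,h_{n'}]}+\mathbf 1_{[0,h_{n''}]})$ equals $\pm\frac12$ on $(h_{n''},h_{n'}]$ and vanishes elsewhere. Hence
$$(w_n-\bar w)^2\le\tfrac14K^2(1)\mathbf 1_{(h_{n''},h_{n'}]}+C(\log N)^{-2}\mathbf 1_{[0,h_{n'}]}.$$
Since $a\le1$, we have $Np_{n'}\le\theta^2k$ for large $l$. Lemma 1(ii) and (3.1) therefore allow
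$$v_l=\tfrac12\theta^2K^2(1)\varepsilon_N+C(\log N)^{-2}.$$
There are at most $N$ such functions, so the contribution is at most
$$(\theta^2+o(1))\,\sigma K(1)\sqrt{k\varepsilon_N\log N}+O(\sqrt k).$$

Adding the three bounds gives $|S_n|\le\sigma\sqrt k\,b_N(\theta^2+C\sqrt{\theta-1}+o(1))$. Uniformly for $n\in(N_{l-1},N]$, we have $k\le(\theta+o(1))k_n$ and $b_N\sim b_n$. Let $\theta\downarrow1$ along a sequence and apply Lemma 1(iii). $\square$

In the proofs of Theorem 1(b) and Theorem 2, fix an integer $\kappa>2/a$, so that $\kappa\ge3$, and put $L_j=(j!)^\kappa$. For large $j$,
$$\log L_j\sim\kappa j\log j,\qquad\log\log L_j\sim\log j,\qquad p_{L_{j+1}}\le j^{-2}p_{L_j},\qquad k_{L_j}^{-\delta'/2}\le j^{-A\delta'/2}.\tag{3.3}$$
Note that $A\delta'/2>1$.

**Proof of Theorem 1(b).** First,
$$\mathbb E\sum_{i\le L_{j-1}}e_i^2w_{L_j}^2(D_i)\le Cj^{-\kappa}k_{L_j}.$$
Thus, almost surely, the indices $i\le L_{j-1}$ contribute $o(\sqrt{k_{L_j}})$ to $S_{L_j}$ and $o(k_{L_j})$ to its predictable variation.

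For large $j$ and $L_{j-1}<i\le L_j$, put
$$\xi_i=\frac{e_iw_{L_j}(D_i)}{\sigma\sqrt{M_2p_{L_j}}},$$
and put $\xi_i=0$ for the finitely many remaining indices. These are martingale differences. By the preceding paragraph, Lemma 1(i) and (H3), almost surely $\sum_{i\le L_j}\mathbb E(\xi_i^2\mid\mathcal F_{i-1})\sim L_j$. With $\varrho=1+\delta'/2$, we also have $\mathbb E|\xi_i|^{2\varrho}\le Cp_{L_j}^{1-\varrho}$ for all $i\le L_j$.

We now use the Skorokhod representation [10, Theorem A.1]. The sequence $(\xi_i)$ can be realized so that $\sum_{i\le n}\xi_i=W(T_n)$, where $W$ is a Brownian motion and $T_n=\sum_{i\le n}\tau_i$ with $\tau_i\ge0$. Moreover, the $\tau_i-\xi_i^2$ are martingale differences, and $\mathbb E\tau_i^\varrho\le C\,\mathbb E|\xi_i|^{2\varrho}$.

Martingale differences satisfy $\mathbb E|\sum d_i|^\varrho\le2\sum\mathbb E|d_i|^\varrho$ [1]. Apply this to $d_i=\xi_i^2-\mathbb E(\xi_i^2\mid\mathcal F_{i-1})$ and to $d_i=\tau_i-\xi_i^2$. In both cases,
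$$\mathbb E\Big|L_j^{-1}\sum_{i\le L_j}d_i\Big|^\varrho\le Ck_{L_j}^{-\delta'/2},$$
which is summable by (3.3). Hence $\sum_{i\le L_j}\xi_i^2\sim L_j$, and then $T_{L_j}\sim L_j$, almost surely.

For $0<\eta<1$, the reflection principle gives
$$\mathbb P\Big(\sup_{|t-L_j|\le\eta L_j}|W(t)-W(L_j)|>2\sqrt{\eta L_j\log j}\Big)\le4j^{-2}.$$
Therefore $W(T_{L_j})-W(L_j)=o(\sqrt{L_j\log j})$ almost surely. The increments $W(L_j)-W(L_{j-1})$ are independent, with variances asymptotic to $L_j$. The second Borel–Cantelli lemma now gives
$$\limsup_j\ \pm(2L_j\log j)^{-1/2}\sum_{L_{j-1}<i\le L_j}\xi_i\ge1.$$
By (3.3) and Lemma 1(iii), this proves (b). $\square$

The next lemma provides the search used in both constructions.

**Lemma 3.** *Let $e_1,e_2,\dots$ be i.i.d. and symmetric, with variance $\sigma^2>0$ and finite moment of order $2+\delta$. Let $m_j,Q_j$ be integers with $Q_j\to\infty$ and $m_j/\log Q_j\to\infty$. There are numbers $\chi_j\to1$ and, for each $j$, a rule*
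$$q_l=q_l(e_1,\dots,e_{l-1})\in\{1,\dots,Q_j\},\qquad q_l=1\ \text{ for } l>m_j,$$
*with the following property. With probability tending to one, some $t\in\{1,\dots,Q_j\}$ satisfies*
$$\sum_{l\le m_j}e_l\mathbf 1_{\{t<q_l\}}\ge\chi_j\,\sigma\sqrt{\tfrac12m_j\log Q_j}.\tag{3.4}$$

**Proof of Lemma 3.** Drop the index $j$ and take $\sigma=1$. By a diagonal argument, it suffices to obtain (3.4) with the constant $(1-\eta)^2$ for each fixed $\eta\in(0,1)$. Put
$$J=\big\lceil\min(\sqrt{m\log Q},\log^2Q)\big\rceil,\qquad s=\lfloor m/J\rfloor,\qquad\lambda=\sqrt{2(1-\eta)\log Q/J}.$$
Then $sJ\sim m$, $\lambda\to0$ and $J\lambda^2\to\infty$. Divide the first $sJ$ errors into $J$ consecutive batches of size $s$, and let $\xi_b$ be the sum of batch $b$ divided by $\sqrt s$. The $\xi_b$ are i.i.d. and symmetric with variance $1$. Their moments of order $2+\delta'$ are bounded, by the Marcinkiewicz–Zygmund inequality.

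Start from the density $\pi_0=1$ on $[0,1]$. Let $y_b$ be the median of $\pi_{b-1}$, and set $\psi_b(y)=1$ for $y<y_b$ and $\psi_b(y)=-1$ otherwise. Define
$$\pi_b(y)=\pi_{b-1}(y)\big(1+\psi_b(y)\tanh(\lambda\xi_b)\big).$$
This is again a positive probability density. Use $q_l=\lceil Qy_b\rceil$ throughout batch $b$, and $q_l=1$ for $l>sJ$. For every $t\in\{1,\dots,Q\}$,
$$\sum_{l\le m}e_l\mathbf 1_{\{t<q_l\}}=\frac{\sqrt s}2\Big(\sum_b\xi_b+\sum_b\psi_b(t/Q)\xi_b\Big).\tag{3.5}$$

Given the errors, draw $\Theta$ from $\pi_J$. Relative to Lebesgue measure times the law of $(\xi_b)$, the pair $(\Theta,(\xi_b))$ has density $\prod_b(1+\tanh(\lambda\psi_b(y)\xi_b))$. For fixed $y$, the signs $\psi_b(y)$ are predictable, so multiplying by them preserves the law of $(\xi_b)$. Hence the variables $\xi_b^*=\psi_b(\Theta)\xi_b$ are i.i.d., with density $z\mapsto1+\tanh(\lambda z)$ relative to the law of $\xi_1$.

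Both $|z\tanh z-z^2|$ and $|\log\cosh z-z^2/2|$ are at most $C|z|^{2+\delta'}$. It follows that $\mathbb E\xi_b^*=\lambda(1+o(1))$, while $\mathbb E\xi_b^{*2}=1$. Also, $J^{-1}\sum_b\xi_b^2\to1$ in probability. Therefore
$$\sum_b\xi_b^*=(1+o_P(1))J\lambda,$$
$$\log\pi_J(\Theta)=\lambda\sum_b\xi_b^*-\sum_b\log\cosh(\lambda\xi_b)=(1-\eta+o_P(1))\log Q.$$
Consider the random set
$$\mathcal Y=\Big\{y:\ \sum_b\psi_b(y)\xi_b\ge(1-\eta)J\lambda,\quad\pi_J(y)\le Q^{1-\eta/2}\Big\}.$$
We have shown that $\mathbb E\int_{\mathcal Y}\pi_J=\mathbb P(\Theta\in\mathcal Y)\to1$. So, with probability tending to one, $\mathcal Y$ has Lebesgue measure at least $\frac12Q^{-1+\eta/2}$.

The set $\mathcal Y$ is a union of at most $J+1\le\log^2Q+2$ intervals. One of them is thus longer than $2/Q$ and contains a point $t/Q$ with $1\le t\le Q$. Since $\sum_b\xi_b=O_P(\sqrt J)=o_P(J\lambda)$, the sum (3.5) at this $t$ is at least
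$$\big((1-\eta)^{3/2}-o_P(1)\big)\sqrt{\tfrac12m\log Q}.\qquad\square$$

*A stationary version of the search.* Both constructions start from an i.i.d. sequence $(\zeta_i)_{i\in\mathbb Z}$. Each $\zeta_i$ consists of the error $e_i$ and of auxiliary variables independent of $e_i$. The auxiliary variables decide which *site*, if any, is visited at time $i$. Each site has a level $j$. Independently, they declare time $i$ a *reset* of level $j$ with probability $1/L_j$.

Suppose that a site of level $j$ is visited at time $i$. Let $i_1<\dots<i_{l-1}$ be its visits strictly between the last reset of level $j$ before $i$ and time $i$. The *index* of the present visit is $q(i)=q_l(e_{i_1},\dots,e_{i_{l-1}})$, computed with the $j$th rule of Lemma 3. The covariate $X_i$ will be a function of this index and of the auxiliary variables at time $i$, and we set $Y_i=r(X_i)+e_i$.

Then $(X_i,Y_i)$ is a fixed measurable function of $(\zeta_i,\zeta_{i-1},\dots)$, so the process is stationary and ergodic. The error $e_i$ is independent of $\mathcal G_{i-1}$, which gives (H3). We write $\mathcal H_i=\sigma(\zeta_t:t\le i)\supset\mathcal F_i$.

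We shall need one moment bound. Let $\Pi$ be a finite set of times determined by the auxiliary variables. Let $\mathcal S$ be generated by all the auxiliary variables and by $(e_i)_{i\in\Pi}$. Given $\mathcal S$, the other errors are still i.i.d., and $X_i$ depends only on those before time $i$. Thus, if $\omega_i$ is a bounded function of $X_i$ and of $\mathcal S$-measurable variables,
$$\mathbb E\Big(\sum_{1\le i\le N,\ i\notin\Pi}e_i\omega_i\Big)^2\le\sigma^2\sum_{i=1}^N\mathbb E\,\omega_i^2.\tag{3.6}$$

**Proof of Theorem 2.**

*Step 1: the process.* Write $L=L_j$, $L'=L_j+L_{j-1}$, $p=p_L$ and $k=k_L$. Set
$$\gamma_j=\varepsilon_{4L}(1-\varepsilon_{4L})-j^{-2},\qquad I_j=\big((1-\gamma_j)p,(1+\gamma_j)p\big],$$
$$Q_j=L_{j-1},\qquad m_j=\big\lfloor2\gamma_jk(1-2/\log j)\big\rfloor.$$
The gauge conditions and (3.3) give $\gamma_j\sim\varepsilon_L$ and $j^2\gamma_j\to\infty$. Moreover $m_j\ge c(\log L)^{A-1}$ with $A>2$, so Lemma 3 applies. Take $j_0$ so large that, for $j\ge j_0$, the $I_j$ are disjoint subintervals of $(0,1)$ and
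$$p-p_{L'}\le j^{-2}p<\gamma_jp,\qquad p_{2L}<(1-\gamma_j)p.\tag{3.7}$$

Besides the resets, the auxiliary variables are independent uniform variables $V_i,V_i'$ on $(0,1)$. There is one site at each level $j\ge j_0$, and it is visited when $V_i\in I_j$. Put $I=\bigcup_{j\ge j_0}I_j$. If $V_i\notin I$, let $U_i=V_i$. If $V_i\in I_j$, let $U_i$ be the image of $V_i$ under the increasing affine map from $I_j$ onto
$$\big(p_{L+q(i)},\,p_{L+q(i)-1}\big]\subset(p_{L'},p].$$
For such a visit and $1\le t\le Q_j$,
$$U_i\le p_{L+t}\iff t<q(i).\tag{3.8}$$

By (H5) and disintegration of $\mu$, there is a measurable map $G:(0,1)^2\to\mathcal E$ that carries Lebesgue measure to $\mu$ and satisfies $F(d(x,G(v,v')))=v$ almost everywhere. Put $X_i=G(U_i,V_i')$. Given $\mathcal H_{i-1}$, the pair $(U_i,V_i')$ has a density. This gives the absolute continuity in the theorem, and also $F(D_i)=U_i$ almost surely. In particular, for large $n$, $D_i\le h_n$ if and only if $U_i\le p_n$.

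*Step 2: verification of (H2).* Mass is moved only within the intervals $I_j$. Hence $\mathbb P(U_i\le v\mid\mathcal H_{i-1})=v$ for $v\notin I$. All the mass of $I_j$ is placed within $j^{-2}p$ of its midpoint. Thus, for $v\in I_j$,
$$|\mathbb P(U_i\le v\mid\mathcal H_{i-1})-v|\le(\gamma_j+j^{-2})p=\varepsilon_{4L}(1-\varepsilon_{4L})p\le\varepsilon_{4L}v.$$
If also $v\le p_{\lceil n/2\rceil}$, then $n\le4L$ by (3.7), so $\varepsilon_{4L}\le\varepsilon_n$. Conditioning on $\mathcal F_{i-1}$ gives (2.1) with $f_i=f$, and taking expectations gives (H2)(i). The process therefore belongs to $\mathcal P(\varepsilon)$.

*Step 3: the two terms are large together infinitely often.* Fix $\alpha\in(0,1)$ and put $t_j=\lfloor L/\log j\rfloor$. Define
$$\omega_i=w_{L'}(D_i)\mathbf 1_{\{V_i\notin I\}},\qquad\Gamma_j=\sum_{L_{j-1}<i\le L}\omega_ie_i.$$
The weights $\omega_i$ are bounded i.i.d. functions of the $V_i$. By (3.3) and the identity used in Lemma 1,
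$$\mathbb E\,\omega_i^2=\int w_{L'}^2\,dF+O((\gamma_j+j^{-2})p)\sim M_2p.$$
Let $\mathcal A_j$ be the event that:

- level $j$ has a reset in $(L_{j-1},t_j]$ and none in $(t_j,L]$;
- its site is visited at least $m_j$ times in $(t_j,L]$;
- $\sum_{L_{j-1}<i\le L}\omega_i^2\ge\alpha M_2k$.

The first requirement has probability asymptotic to $1/(e\log j)$ and is independent of the other two. Those two have probability tending to one, by Chebyshev's inequality. For the second, note that the number of visits is binomial with mean at least $2\gamma_jk(1-1/\log j)$, and that $\gamma_jk/\log^2j\to\infty$.

On $\mathcal A_j$, let $\Pi_j$ consist of the first $m_j$ visits after the last reset of level $j$ in $(L_{j-1},L]$. Otherwise let $\Pi_j$ be empty. Let $\mathcal B_j\subset\mathcal A_j$ be the event that the errors at these visits satisfy (3.4) for some $t$. Then $\mathbb P(\mathcal B_j)\sim1/(e\log j)$. On $\mathcal B_j$, put $n_j=L+t$ for the least such $t$. Elsewhere put $n_j=L'$.

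Let $\mathcal S_j$ be the $\sigma$-field associated with $\Pi_j$ in (3.6). Given $\mathcal S_j$, the variable $\Gamma_j$ is a sum of i.i.d. errors with fixed weights, because $\omega_i=0$ on $\Pi_j$. On $\mathcal B_j$, the Berry–Esseen bound with moments of order $2+\delta'$ and (3.3) give, for large $j$,
$$\mathbb P\big(\Gamma_j\ge\alpha\sigma\sqrt{2M_2k\log j}\,\big|\,\mathcal S_j\big)\ge1-\Phi\big(\sqrt{2\alpha\log j}\big)-Ck^{-\delta'/2}\ge\frac{j^{-\alpha}}{\log j},$$
where $\Phi$ is the standard normal distribution function. Consequently the events
$$\mathcal C_j=\mathcal B_j\cap\big\{\Gamma_j\ge\alpha\sigma\sqrt{2M_2k\log j}\big\}$$
satisfy $\sum_j\mathbb P(\mathcal C_j)=\infty$. Each $\mathcal C_j$ depends only on the $\zeta_i$ with $L_{j-1}<i\le L_j$. These events are independent, so almost surely infinitely many occur.

*Step 4: the remaining terms.* For $L<n\le L'$,
$$w_n(D_i)=w_{L'}(D_i)+K(1)\mathbf 1_{\{p_{L'}<U_i\le p_n\}}+K_0(D_i/h_n)-K_0(D_i/h_{L'}).$$
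The indicator can be nonzero only at visits of level $j$ whose index exceeds $1$. On $\mathcal B_j$, every visit of level $j$ in $(t_j,L]\setminus\Pi_j$ has index $1$. Hence, on $\mathcal B_j$,
$$S_{n_j}=\Gamma_j+K(1)\sum_{i\in\Pi_j}e_i\mathbf 1_{\{U_i\le p_{n_j}\}}+R_1+R_2+R_3+R_4,\tag{3.9}$$
where
$$R_1=\sum_{i\le L}e_i\big(K_0(D_i/h_{n_j})-K_0(D_i/h_{L'})\big),\qquad R_2=\sum_{L<i\le n_j}e_iw_{n_j}(D_i),$$
$$R_3=\sum_{i\le L}e_iw_{L'}(D_i)-\Gamma_j,\qquad R_4=K(1)\sum_{i\le t_j,\ i\notin\Pi_j}e_i\mathbf 1_{\{p_{L'}<U_i\le p_{n_j}\}}.$$

Whatever the value of $n_j$,
$$|R_1|\le\sum_{n=L}^{L'-1}\Big|\sum_{i\le L}e_i\big(K_0(D_i/h_n)-K_0(D_i/h_{n+1})\big)\Big|.$$
By (3.1) and orthogonality, each inner sum has $L^2$ norm at most $C\sqrt k/L$. Thus $\mathbb ER_1^2\le Ckj^{-2\kappa}$.

The term $R_3$ is a sum of martingale differences. It involves only the times $i\le L_{j-1}$ with $U_i\le p$, and the visits of levels above $j$. A visit of the latter kind has probability at most $2p_{L_{j+1}}$. So (3.3) gives $\mathbb ER_3^2\le Ckj^{-2}$.

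Finally, $n_j$ is $\mathcal S_j$-measurable, so (3.6) gives
$$\mathbb ER_2^2\le Ckj^{-\kappa},\qquad\mathbb ER_4^2\le CK^2(1)\gamma_jk/\log j.$$
Since $b_L^2\ge K^2(1)\varepsilon_L\log L$ and $b_L\to\infty$, we obtain
$$\frac{\mathbb E(R_1+R_2+R_3+R_4)^2}{kb_L^2}\le\frac C{j\log^2j}.$$
This is summable, so the sum of the four remainders is almost surely $o(\sqrt k\,b_L)$.

By (3.8), the sum over $\Pi_j$ in (3.9) is the left side of (3.4). Also, $\frac12m_j\log Q_j\sim k\varepsilon_L\log L$. On $\mathcal C_j$ we therefore have
$$S_{n_j}\ge\sigma\sqrt k\Big(\alpha\sqrt{2M_2\log j}+K(1)\sqrt{\varepsilon_L\log L}-o(b_L)\Big)\ge(\alpha-o(1))\,\sigma\sqrt{k_{n_j}}\,b_{n_j}.$$
Lemma 1(iii) gives $\limsup Z_n/b_n\ge\alpha$. The process does not depend on $\alpha$. Letting $\alpha\uparrow1$ and using Theorem 1(a) completes the proof. $\square$

**Proof of Corollary 1.** Every process under consideration belongs to some $\mathcal P(\varepsilon)$, and $b_n=o(\sqrt{\log n})$ for every gauge. Theorem 1(a) then gives (a).

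For (b), take a gauge that eventually dominates $\eta_n$. Then $b_n/(\eta_n\sqrt{\log n})\ge K(1)\eta_n^{-1/2}\to\infty$, and Theorem 2 applies.

In (c), the ratio $b_n/\sqrt{2M_2\log\log n}$ tends to the stated constant, so the result follows from Theorems 1 and 2. $\square$

**Proof of Theorem 3.**

*Step 1: the process.* We now choose new integers $L_j$, $j\ge1$, with $L_1$ large and
$$L_{j+1}\ge4L_j,\qquad\log L_j\ge4^j,\qquad\sup_{n\ge L_j}\eta_n\le2^{-j}.$$
At level $j$, write $L=L_j$ and
$$G=\Big\lceil\frac{3L^a}{1-2^{-a}}\Big\rceil,\qquad Q=\lfloor L^{a/2}\rfloor,\qquad s=L^{-1-a},\qquad m=\lfloor2^{-j-3}L/G\rfloor.$$
Lemma 3 applies to these $m$ and $Q$. Moreover $2QsG=O(L^{a/2-1})$, which is at most $1$ when $L_1$ is large.

The sites of level $j$ are the points $z=0,1/G,\dots,(G-1)/G$. Site $z$ has the *window* $[z,z+2Qs]$, which contains the *slots*
$$\big[z+(2Q-2q+1)s,\ z+(2Q-2q+2)s\big],\qquad1\le q\le Q.$$
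At each time, with probability $1/2$ no site is visited and $X_i$ is uniform on $[0,1]$. Otherwise exactly one site is visited, each site of level $j$ having probability $2^{-j-1}/G$. In that case $X_i$ is uniform on slot $q(i)$ of the site. Take $r=0$ and standard normal errors.

*Step 2: the hypotheses hold almost everywhere.* The points within $2^{-j/2}/G$ of a window of level $j$ form a set of measure at most $2^{1-j/2}+2QsG$. These measures are summable. So almost every $x\in(0,1)$ lies outside these sets for all $j$ greater than some $j(x)$, and is not an endpoint of any slot. Fix such an $x$.

For $j>j(x)$, the interval $[x-u,x+u]$ meets no window of level $j$ if $u\le2^{-j/2}/G$. Otherwise it meets at most $2uG+2\le4uG\,2^{j/2}$ of them. Writing $G_j$ for $G$, these levels therefore contribute to $\mathbb P(D_i\le u\mid\mathcal H_{i-1})$ at most
$$2u\sum_j2^{-j/2}\mathbf 1_{\{u>2^{-j/2}/G_j\}}=o(u).$$
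The uniform component and the levels $j\le j(x)$ contribute a bounded conditional density that is constant on a deterministic neighborhood of $x$. Conditioning on $\mathcal F_{i-1}$ gives
$$\mathbb P(D_i\le u\mid\mathcal F_{i-1})=2uf_i+g_i(u).$$
Here $|g_i(u)|$ has a deterministic bound $o(u)$ independent of $i$, and $f:=\mathbb Ef_i\ge1/2$ does not depend on $i$. This proves (H2)(i) and (ii).

For fixed $u$, the martingale strong law and the ergodic theorem give
$$n^{-1}\sum_{i\le n}\mathbb P(D_i\le u\mid\mathcal F_{i-1})\to\mathbb P(D_1\le u)\quad\text{almost surely}.$$
Dividing by $2u$ and letting $u\to0$ along a sequence proves (H2)(iii). Conditions (H2)(iv) and (H4) are immediate.

*Step 3: the lower bound.* Since $h_L-h_{2L}\ge3/G$, for large $j$ some site $z$ of level $j$ has its window inside $(x+h_{2L},x+h_L)$. Also $0<h_n-h_{n+1}<s$ for $n\ge L$. So for each $t\in\{1,\dots,Q\}$ there is an integer $n(t)\in[L,2L]$ with
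$$z+(2Q-2t)s<x+h_{n(t)}<z+(2Q-2t+1)s.$$
If $X_i$ lies in slot $q$ of this site, the Lipschitz property of $K_0$ gives
$$w_{n(t)}(D_i)=K(1)\mathbf 1_{\{t<q\}}+O(Q/L).$$

Let $\mathcal A_j$ be the event that level $j$ has a reset in $(L/4,L/2]$ and none in $(L/2,L]$, and that $z$ is visited at least $m$ times in $(L/2,L]$. The expected number of these visits is at least $2m$. As in the proof of Theorem 2, let $\Pi_j$ be the first $m$ visits to $z$ after the last such reset, with $\Pi_j$ empty off $\mathcal A_j$. Let $\mathcal B_j\subset\mathcal A_j$ be the event that (3.4) holds for some $t$. Put $n_j=n(t)$ on $\mathcal B_j$, for the least such $t$, and $n_j=L$ elsewhere.

The events $\mathcal B_j$ depend on the disjoint time blocks $(L_j/4,L_j]$, and their probabilities are bounded away from zero for large $j$. Almost surely, infinitely many occur. On $\mathcal B_j$,
$$S_{n_j}\ge c\sqrt{2^{-j}L^{1-a}\log L}-\frac{CQ}L\sum_{i\in\Pi_j}|e_i|-\Big|\sum_{i\le n_j,\ i\notin\Pi_j}e_iw_{n_j}(D_i)\Big|.$$
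The middle term has second moment at most $C(Qm/L)^2\le C$. By (3.6), the last term has second moment at most $CL^{1-a}$. The square of the first term is at least $c\,2^jL^{1-a}$. Hence the last two terms are almost surely negligible compared with the first, and infinitely often
$$S_{n_j}\ge c\,2^{-j/2}\sqrt{n_jh_{n_j}\log n_j}.$$
Since $\eta_{n_j}\le2^{-j}$, Lemma 1(iii) gives (2.2). $\square$
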